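# A SHARP THRESHOLD FOR BATCH REUSE: THE GRADIENT COMPLEXITY OF EVEN-ORDER TENSOR PCA IS DISCONTINUOUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-step sharpness-aware optimizers evaluate many gradients on the same batch. We ask how far such probing can replace fresh data at a fixed gradient budget, and answer the question for Gaussian tensor PCA of fixed order $p$ with a uniformly random spike in dimension $d$. For even $p\ge4$ there is a sharp threshold at $n^*=d^{p/2}/(p\,(p-1)!!)$ samples. With $(1+\epsilon)n^*$ samples, central-difference probing recovers the spike from $O(d^{p-1}\log d)$ per-sample gradients. Unlimited data would save at most the logarithm. With $(1-\epsilon)n^*$ samples, every gradient algorithm needs more than $d^{p-1+c_p}$ evaluations, where $c_p=1/(40p^3)$. This lower bound is unconditional and allows adaptive queries, exact arithmetic, and unlimited computation and memory. The conjectured computational barrier $d^{p/2}$ thus appears as a provable polynomial jump in gradient complexity, with an exact leading constant. For odd $p$, the smallest sample exponent that permits cost $d^{p-1+o(1)}$ is $(p+1)/2$.

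## 1 INTRODUCTION

An optimizer can spend its next gradient evaluation on a new example or on one it has already seen. Sharpness-Aware Minimization (Foret et al., 2021) evaluates two gradients per batch. Central-difference Momentum Lookahead Regularization (CMLR; Anonymous) keeps the batch for $K$ inner steps and probes it symmetrically at each one. Its authors report that accuracy improves with $K$, and they compare methods at equal backpropagation budgets. Their stationarity and variance bounds leave the underlying question open: **how long can a batch be reused before further gradients on it are worth less than gradients on fresh data?**

We study this question in tensor PCA, a standard model of learning a feature in a rough non-convex landscape. One-pass SGD learns the feature from about $d^{p-1}$ samples and as many gradients. About $d$ samples suffice with unlimited resources, and about $d^{p/2}$ are believed necessary in polynomial time.

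Counting gradients leaves computation free, so the scale $d^{p/2}$ has no evident reason to matter. We prove that, for even $p$, the gradient complexity jumps there.

| Samples available (even $p\ge4$) | Gradients necessary | Gradients sufficient |
|---|---|---|
| $n\ge(1+\epsilon)n^*$ | $\Omega(d^{p-1})$ | $O(d^{p-1}\log d)$ |
| $d\log d\le n\le(1-\epsilon)n^*$ | $d^{p-1+c_p}$ | $O(d^{p}\log d)$ |

Our contributions, all for this Gaussian model, are the following.

- We prove the lower bound in the second row, which is our main result. It covers CMLR, every finite-difference stencil, every momentum or Lookahead rule, and double backpropagation.
- We locate the jump exactly. The constant in $n^*$ is the spectral threshold of the known partial-trace estimator, so no method of nearly optimal gradient cost improves that estimator's sample size by a constant factor.
- For every $p\ge3$, we show that at cost $d^{p-1+o(1)}$ each sample can be used $d^{\lfloor p/2\rfloor-1+o(1)}$ times on average, and no more.

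## 2 Background and Related Work

Let $\mathcal S^p$ be the space of symmetric order-$p$ tensors over $\mathbb R^d$, with the Frobenius norm. Let $\pi$ be the uniform measure on the unit sphere. The data are
$$X_i=\theta^{\otimes p}+W_i,\qquad i=1,\dots,n,$$
where $\theta\sim\pi$ and the $W_i$ are independent standard Gaussian elements of $\mathcal S^p$. The losses are
$$l(w,X)=-\tfrac1p\langle X,w^{\otimes p}\rangle,\qquad \mathcal L(w)=\tfrac1n\sum_i l(w,X_i).$$
The population loss is $-\langle w,\theta\rangle^p/p$. Throughout, $p$ is fixed and $d\to\infty$.

### 2.1 Multi-Step Probing and Batch Reuse

Repeated gradients on one batch arise in finite-difference gradient regularization (Karakida et al., 2023) and in multi-step SAM (Mordido et al., 2024). Agarwal et al. (2020) analyze batch reuse for convex losses. Dandi et al. (2024) show that it can enlarge the class of features that a network learns. These works study particular update rules, whereas we bound what any rule can extract from a batch.

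### 2.2 The Computational Barrier in Tensor PCA

Montanari & Richard (2014) introduced the model, and Ben Arous et al. (2021) analyzed one-pass SGD. Partial traces reach the sample scale $d^{p/2}$ (Hopkins et al., 2016). Biroli et al. (2020) observed that, for even $p$, the averaged Hessian is a spiked Wigner matrix with a spectral transition at this scale. Averaged Markov chains exploit the same structure (Wei et al., 2026; Das & Schramm, 2026). Our algorithm is a finite-difference implementation of this known estimator.

The polynomial-time transition is expected to be gradual, with larger polynomial running times compensating for smaller constants in front of $d^{p/2}$ (Li, 2025). The transition proved here is abrupt.

### 2.3 Lower Bounds

Evidence for the barrier comes from low-degree polynomials (Kunisky et al., 2019) and from statistical queries with adversarial errors (Dudeja & Hsu, 2021). Dudeja & Hsu (2024) prove unconditional bounds on the product of samples, passes and memory. None of these restricts an algorithm that receives exact gradients and has unlimited memory and computation.

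Simchowitz et al. (2018) prove adaptive query lower bounds for matrix PCA, and we borrow their use of truncated likelihood ratios. A recent preprint (arXiv:2612.43030) studies query complexity at order three, and we claim no novelty for $p=3$. To our knowledge, a discontinuity at the computational barrier has not been proved before.

## 3 METHODOLOGY

### 3.1 Gradient Algorithms

A *gradient algorithm* of cost $N$ makes at most $N$ queries $(i,w)$, adaptively and possibly at random. Each query returns $l(w,X_i)$ and $\nabla l(w,X_i)$ exactly. The algorithm then outputs a unit vector $\hat\theta$.

It *succeeds* if $\langle\hat\theta,\theta\rangle^p\to1$ in probability. It *fails* if $|\langle\hat\theta,\theta\rangle|\le d^{-1/4}$ with probability $1-o(1)$. The population loss of a failing algorithm tends to that of a random guess.

CMLR with $T$ outer steps and batch size $b$ has cost $(2K+1)bT$. A Hessian–vector product is a linear combination of $p$ gradients, so allowing such products changes costs only by a constant factor.

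### 3.2 Central-Difference Probing

Write $Z[U]$ for the contraction of $Z$ with $U$, and $\bar X$ for the sample mean. Expanding the polynomial $\nabla\mathcal L(w)=-\bar X[w^{\otimes(p-1)}]$ gives, for every $\rho>0$,
$$\sum_{\varepsilon\in\{\pm1\}^{p-2}}\Big(\prod_j\varepsilon_j\Big)\nabla\mathcal L\Big(w+\rho\sum_j\varepsilon_ju_j\Big)=-(2\rho)^{p-2}(p-1)!\;\bar X[u_1\otimes\cdots\otimes u_{p-2}\otimes w].\tag{1}$$
For even $p$, the left side is a combination of symmetric sums $\nabla\mathcal L(w+\rho v)+\nabla\mathcal L(w-\rho v)$, the quantities that CMLR uses in place of the base gradient.

**Algorithm 1 (central-difference probing).** Set $r=\lfloor p/2\rfloor-1$ and draw $w_0\sim\pi$. For $t=0,\dots,T-1$:

1. For each $(i_1,\dots,i_r)\in[d]^r$, evaluate (1) at $w_t$ with the coordinate directions $e_{i_1},e_{i_1},\dots,e_{i_r},e_{i_r}$. If $p$ is odd, append $e_1$.
2. Let $D_t$ be the sum of the results, and set $w_{t+1}=-D_t/\|D_t\|$.

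Return $\hat\theta=-\nabla\mathcal L(w_T)/\|\nabla\mathcal L(w_T)\|$.

### 3.3 Separating the Spectral Signal

To beat its budget, an algorithm must steer its queries toward $\theta$, so that they carry more signal than they would for a typical spike. The lower bound rules this out in three steps.

First, after any run, the spikes that received unusually informative queries are almost covered by a set with a short description. Second, spherical harmonics of degree at least three cannot appreciably raise the probability of any such set. Third, we restore the lower harmonics by a change of measure.

In the last step, accumulating signal energy $u$ multiplies probabilities by about $e^{u/2}$. The spikes that accumulate this much energy have prior mass at most about $e^{-un^*/(2n)}$. The product vanishes when $n<n^*$.

## 4 Complexity Analysis

This section states the results. Appendix A collects standard facts, Appendix B proves the upper bounds, and Appendix C proves the lower bounds. Put $c_p=1/(40p^3)$.

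### 4.1 The Discontinuity at Even Orders

**Theorem 4.1 (Sharp Threshold for Batch Reuse).** *Fix an even $p\ge4$ and $\epsilon\in(0,1)$, and let*
$$n^*=\frac{d^{p/2}}{p\,(p-1)!!}.$$

*(i) If $n\ge(1+\epsilon)n^*$, then Algorithm 1, run on $\lceil(1+\epsilon)n^*\rceil$ samples for a suitable $T=O(\log d)$, succeeds at cost $O(d^{p-1}\log d)$.*

*(ii) If $n\le(1-\epsilon)n^*$, then every gradient algorithm of cost at most $d^{p-1+c_p}$ fails.*

For $p=4$ the threshold is $d^2/12$. Just above it, $O(d\log d)$ full-batch gradients suffice. Just below it, $\Omega(d^{1+c_4})$ are necessary.

**Proposition 4.2 (Range of the Complexity).** *Let $p\ge3$. For any $n$, every gradient algorithm of cost $o(d^{p-1})$ fails. If $n\ge d\log d$, some gradient algorithm of cost $O(d^p\log d)$ succeeds.*

Part (i) is therefore optimal up to a logarithm, and the failure in part (ii) occurs even when the data determine the spike.

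### 4.2 Odd Orders and the Limit of Reuse

**Theorem 4.3 (Threshold Exponent at Odd Orders).** *Fix an odd $p\ge3$ and $\delta\in(0,1]$.*

*(i) If $n\ge d^{(p+1)/2}\log d$, then Algorithm 1, run on $\lceil d^{(p+1)/2}\log d\rceil$ samples for a suitable $T=O(\log d)$, succeeds at cost $O(d^{p-1}\log^2d)$.*

*(ii) If $n\le d^{(p+1)/2-\delta}$, then every gradient algorithm of cost at most $d^{p-1+c_p\delta}$ fails.*

**Corollary 4.4 (Limit of Batch Reuse).** *Let $p\ge3$. A successful gradient algorithm of cost $N=d^{p-1+o(1)}$ on $n$ samples satisfies $N/n\le d^{\lfloor p/2\rfloor-1+o(1)}$. Algorithm 1 attains this bound.*

Indeed, the two lower bounds force $n\ge d^{\lceil p/2\rceil-o(1)}$. In particular, no choice of hyperparameters lets CMLR use a polynomially longer inner loop and still learn at the fresh-data cost.

## 5 Conclusion

In Gaussian tensor PCA of even order, repeated probing replaces fresh data at almost no extra cost down to an exact sample threshold. Below that threshold, every gradient method pays a polynomial penalty. The exponent $c_p$ is small and has not been optimized, and the true size of the jump remains open. Our positive results concern Algorithm 1, and we do not show that CMLR itself attains the threshold.

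## REFERENCES

N. Agarwal, R. Anil, T. Koren, K. Talwar, C. Zhang. Stochastic optimization with laggard data pipelines. *NeurIPS*, 2020.

Anonymous. Towards robust gradient regularization with central-difference and momentum lookahead. Manuscript under review.

W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.

G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 2011.

G. Biroli, C. Cammarota, F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances. *Journal of Physics A*, 2020.

Y. Dandi et al. The benefits of reusing batches for gradient descent in two-layer networks. *ICML*, 2024.

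A. Das, T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, I and II. arXiv:2610.16705 and 2610.38206, 2026.

A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

R. Dudeja, D. Hsu. Statistical query lower bounds for tensor PCA. *JMLR*, 2021.

R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 2024.

P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs. *STOC*, 2016.

R. Karakida, T. Takase, T. Hayase, K. Osawa. Understanding gradient regularization in deep learning. *ICML*, 2023.

D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. Preprint, 2019.

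Z. Li. A smooth computational transition in tensor PCA. Preprint, 2025.

V. Milman, G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.

A. Montanari, E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.

G. Mordido, P. Malviya, A. Baratin, S. Chandar. Lookbehind-SAM: k steps back, 1 step forward. *ICML*, 2024.

*Optimal observation time and query complexity for spherical tensor PCA.* arXiv:2612.43030.

M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 2020.

S. Wei, A. Damian, J. D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028, 2026.

## A Necessary Facts

The constants $C,c'>0$ depend only on $p$ and may change between lines, and $d$ is sufficiently large. For a function on the sphere, $\pi(f)$ is its mean and $\|f\|_q$ is its $L^q(\pi)$ norm.

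**Fact A.1 (Hypercontractivity; Beckner, 1992).** *A polynomial $g$ of degree at most $k$ satisfies $\|g\|_q\le q^{k/2}\|g\|_2$ for $q\ge2$.*

Consequently, a sum $f$ of squares of polynomials of degree at most $p$ has $\|f\|_q\le(2q)^p\pi(f)$. Markov's inequality gives
$$\pi\big(f>u\,\pi(f)\big)\le\exp(-c'u^{1/p})\qquad(u\ge C).\tag{2}$$

**Fact A.2 (Lévy's Inequality; Milman & Schechtman, 1986).** *An $\ell$-Lipschitz function on the sphere exceeds its median by more than $u$ with probability at most $\exp(-(d-2)u^2/(2\ell^2))$.*

**Fact A.3 (Spiked Wigner Matrices; Benaych-Georges & Nadakuditi, 2011).** *Let $W'$ be standard Gaussian in $\mathcal S^2$, and let $\gamma\to\gamma_0>1$. In probability, the top eigenvalue of $\theta\theta^\top+\sqrt{2/(\gamma d)}\,W'$ tends to $1+1/\gamma_0$, and the others have absolute value at most $2/\sqrt{\gamma_0}+o(1)$. The squared overlap of the top eigenvector with $\theta$ tends to $1-1/\gamma_0$.*

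Identify $Z\in\mathcal S^p$ with the polynomial $z(x)=\langle Z,x^{\otimes p}\rangle$. For $0\le j\le p$ with $j\equiv p\pmod 2$, let $\mathcal H_j$ consist of the polynomials $\|x\|^{p-j}h(x)$ with $h$ harmonic and homogeneous of degree $j$. These inequivalent irreducible representations of $O(d)$ span $\mathcal S^p$. By Schur's lemma they are orthogonal both in $\mathcal S^p$ and in $L^2(\pi)$, and $\|z\|_2^2=\lambda_j\|Z\|^2$ on $\mathcal H_j$ for some scalar $\lambda_j$. Write $P_j$, $P_{\le2}$ and $P_{\ge3}$ for the corresponding projections.

**Lemma A.4 (Harmonic Constants).** *(a) $\lambda_j\le Cd^{-(p+j)/2}$.*

*(b) Let $p$ be even, $r=p/2-1$, and $\mathcal TZ=Z[I^{\otimes r}]\in\mathcal S^2$. The adjoint $\mathcal T^*$ maps traceless symmetric matrices onto $\mathcal H_2$, and $\|\mathcal T^*B\|^2=\omega\|B\|^2$ for such $B$, where*
$$\omega=\frac{2\,(p-2)!!}{p!}\prod_{k=1}^r(d+2k+2).$$
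*In particular, $n^*\le\omega d/2=(1+o(1))n^*$.*

*Proof.* (a) The second-moment operator of $\theta^{\otimes p}$ has squared Hilbert–Schmidt norm
$$\sum_j\lambda_j^2\dim\mathcal H_j=\mathbb E\langle\theta,\theta'\rangle^{2p}\le Cd^{-p},$$
where $\theta'\sim\pi$ is independent of $\theta$. Now use $\dim\mathcal H_j\ge c'd^j$.

(b) The polynomial of $\mathcal T^*B$ is $\|x\|^{2r}h$, where $h=x^\top Bx$. The formula follows from $\|Z\|^2=z(\partial)z/p!$, from $h(\partial)h=2\|B\|^2$, and from
$$\Delta(\|x\|^{2k}h)=2k(d+2k+2)\|x\|^{2k-2}h.\qquad\square$$

## B Detailed Analysis of the Upper Bounds

Let $\bar W=\bar X-\theta^{\otimes p}$. A standard net argument gives, with probability $1-o(1)$,
$$\sup_{\|w\|=1}\|\bar W[w^{\otimes(p-1)}]\|\le C\sqrt{d/n}.\tag{3}$$
When $n/d\to\infty$, the last line of Algorithm 1 therefore succeeds provided $|\langle w_T,\theta\rangle|$ is bounded away from zero. The total cost is $O(nd^rT)$.

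*Proof of Theorem 4.1(i).* By (1), the loop is the power method for $\mathcal T\bar X$. Put $\gamma=2n/(\omega d)$, so that $\gamma\to1+\epsilon$. Lemma A.4(b) gives the representation
$$\mathcal T\bar X=\theta\theta^\top+\sqrt{2/(\gamma d)}\,W'+\xi I.$$
Here $\xi\to0$ in probability, because the traces of $\mathcal T\bar W$ and of $W'/\sqrt d$ have bounded variance. Fact A.3 gives a constant relative spectral gap and a constant overlap. With probability $1-o(1)$, the start $w_0$ has overlap at least $1/d$ with the top eigenvector. Hence $T=O(\log d)$ suffices. $\square$

*Proof of Theorem 4.3(i).* The loop is the power method for
$$\theta_1\,\theta\theta^\top+\bar W[e_1\otimes I^{\otimes r}].$$
On any pair of unit vectors, the second matrix has variance at most $d^r/n$. A net argument bounds its operator norm by $C\sqrt{d^{r+1}/n}\le C/\sqrt{d\log d}$. This is $o(|\theta_1|)$ in probability, so again $T=O(\log d)$ suffices. $\square$

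*Proof of the upper bound in Proposition 4.2.* Use $\lceil d\log d\rceil$ samples. By polarization, $O(d^{p-1})$ gradients determine each of them. By (3), a minimizer $\hat\theta$ of $\mathcal L$ on the sphere has $\langle\hat\theta,\theta\rangle^p\ge1-C/\sqrt{\log d}$. $\square$

## C Detailed Analysis of the Lower Bounds

### C.1 Reduction to Scalar Observations

We may fix the algorithm's random seed, since all bounds below are uniform over deterministic algorithms. By interpolation along coordinate lines, the answer to a query is determined by $(p+1)d$ values of the form $\langle X_i,w^{\otimes p}\rangle$. It therefore suffices to consider algorithms that make $Q$ such scalar queries, where $Q\le2(p+1)dN$ is a power of two.

Apply Gram–Schmidt to the queried tensors, separately for each sample. This produces $E_0,\dots,E_{Q-1}\in\mathcal S^p$, with $E_t=0$ for a redundant query. The observations are equivalent to
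$$y_t=\phi_t(\theta)+g_t,\qquad\phi_t(\theta)=\langle E_t,\theta^{\otimes p}\rangle.$$
The $g_t$ are independent standard normals, independent of $\theta$; a redundant query receives a dummy normal. Each $E_t$ is a function of $y_0,\dots,y_{t-1}$. Bessel's inequality on each sample gives
$$\sum_t\langle E_t,Z\rangle^2\le n\|Z\|^2\qquad(Z\in\mathcal S^p).\tag{4}$$
This is the only way the sample size enters the proof.

We regard $y_t$ as the increment $Y_{t+1}-Y_t$ of a Brownian motion with drift $\phi_t(\theta)$ on $[t,t+1]$. The queries and the output are then functions of the path $Y$.

### C.2 Structure of the Queried Subspaces

For $U\in(\mathbb R^d)^{\otimes b}$, let $|U|$ be the operator norm of $U$ viewed as a $d\times d^{b-1}$ matrix. For $b=0$ it is the absolute value. Call a finite family $(A_t)\subset\mathcal S^k$ *$M$-tame* if
$$\sum_t\|A_t[I^{\otimes a}\otimes U]\|^2\le M|U|^2$$
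whenever $2a+b\le k$ and $U\in(\mathbb R^d)^{\otimes b}$.

Orthogonalizing nearby queries produces finite differences of arbitrary order. The next lemma controls all of them. Its full-trace case is a form of an inequality of Vybíral (2020).

**Lemma C.1 (Queries Are Tame).** *For every path $Y$, the family $(E_t)$ is $Q$-tame.*

*Proof.* Tameness constants add over samples. So assume that $(E_t)$ is an orthonormal basis of the span of $Q$ tensors $w_j^{\otimes p}$. Take tensors $V_t$ of order $p-2a-b$ with $\sum_t\|V_t\|^2=1$. Then
$$Z=\sum_tE_t\otimes V_t=\sum_{j=1}^Q w_j^{\otimes p}\otimes V_j'$$
for suitable $V_j'$, and $\|Z\|=1$.

The sum $\sum_t\langle E_t[I^{\otimes a}\otimes U],V_t\rangle$ is the inner product of $Z$ with a tensor product of $U$ and identities. Flatten both tensors to matrices, placing the following slots in the rows:

- the first slot of $U$, if there is one;
- one slot from each of the $a$ traced pairs;
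- the slots of $E_t$ that are paired with $V_t$.

All slots of $V_j'$ lie in the columns, so $Z$ has rank at most $Q$ and nuclear norm at most $\sqrt Q$. The other matrix is a Kronecker product of the flattening of $U$ with an identity, so its operator norm is $|U|$. The inner product is thus at most $\sqrt Q\,|U|$. Take the supremum over $(V_t)$. $\square$

The following approximation is in the spirit of regularity decompositions for Gaussian polynomials (De & Servedio, 2014). Tameness lets us use only linear forms.

**Lemma C.2 (Short Descriptions).** *Let $1\le k\le p$ and $1\le h\le d$. There is a set $\mathcal N$ of polynomials of degree at most $2k$, depending only on $d,k,h$, with*
$$\log|\mathcal N|\le C(hd+h^{2k})\log d,$$
*that has the following property. If $(A_t)\subset\mathcal S^k$ is $\mu d^k$-tame with $\mu\le d$, then $f(\theta)=\sum_t\langle A_t,\theta^{\otimes k}\rangle^2$ satisfies*
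$$\pi(f)\le C\mu,\qquad\min_{\tilde f\in\mathcal N}\|f-\tilde f\|_2\le C\mu h^{-1/4}+1/d.$$

*Proof.* Put $M=\mu d^k$, and define the linear maps $J_{a,b}U=(A_t[I^{\otimes a}\otimes U])_t$. Tameness with $b=0$ gives $\|J_{a,b}\|_{\rm HS}^2\le M$ for all $a,b$.

*Hermite expansion.* Extend $f$ homogeneously to $\mathbb R^d$ and let $x\sim N(0,I)$. Wick's formula gives
$$f(x)=\sum_\Gamma\langle Z_\Gamma,\mathrm{He}_{b+b'}(x)\rangle,\qquad Z_\Gamma=J_{a,b}^*J_{a',b'}.$$
Here $\mathrm{He}_j$ is the order-$j$ Hermite tensor, and $\Gamma$ ranges over partial pairings of the slots of $A_t\otimes A_t$. The pairing has $a,a'$ pairs within the two factors and leaves $b,b'$ of their slots unpaired. Every $\|Z_\Gamma\|$ is at most $M$. Hence $\pi(f)=\mathbb Ef(x)/\mathbb E\|x\|^{2k}\le C\mu$.

*Choosing a subspace.* Define a positive semidefinite matrix $D$ by
$$u^\top Du=\sum_{a\ge0,\;b\ge1}\|J_{a,b}(u\otimes\cdot)\|_{\rm HS}^2.$$
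Its trace is at most $CM$. Let $H$ be the span of its top $h$ eigenvectors. Then $u^\top Du\le CM/h$ for every unit $u\perp H$.

Take a unit tensor $U$ whose first slot lies in $H^\perp$, with singular value decomposition $U=\sum_is_i\,u_i\otimes U_i$. By tameness, the terms with $s_i\le h^{-1/4}$ together contribute at most $\sqrt Mh^{-1/4}$ to $\|J_{a,b}U\|$. The remaining singular values sum to at most $h^{1/4}$, so those terms contribute at most $h^{1/4}\sqrt{CM/h}$. Thus
$$\|J_{a,b}U\|\le C\sqrt M\,h^{-1/4}.$$

By symmetry of the $A_t$, the same holds for any slot of $U$. Combining this operator bound with the Hilbert–Schmidt bound on the other factor, we see that projecting any one slot of $Z_\Gamma$ onto $H^\perp$ leaves norm at most $CMh^{-1/4}$. By telescoping, projecting all slots of every $Z_\Gamma$ onto $H$ changes $f$ by at most $CMh^{-1/4}$ in Gaussian $L^2$.

*Counting.* The projected polynomial is specified by an orthonormal basis of $H$ and by at most $Ch^{2k}$ coefficients of size at most $d^{k+1}$. Round all these numbers to multiples of $d^{-C}$. This adds error at most $1/d$ and leaves the stated number of possible polynomials $g$.

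Finally, let $R$ have the law of $\|x\|$, and set $\tilde f(\theta)=\mathbb Eg(R\theta)/\mathbb ER^{2k}$. This operation fixes $f$. By Jensen's inequality, its norm from Gaussian $L^2$ to $L^2(\pi)$ is at most $d^{-k}$. $\square$

### C.3 Parameters and Exceptional Spikes

We prove Theorems 4.1(ii) and 4.3(ii) together. Set $\delta=1$ when $p$ is even and $\epsilon=1/2$ when $p$ is odd. Define
$$m=d^{c_p\delta},\qquad\kappa=m^{3p+1},\qquad h=\lceil\kappa^{4p+4}\rceil,\qquad\beta=e^{-(1+\epsilon)m^2/2},\qquad\sigma^2=n\max_{j\ge3}\lambda_j.$$
The hypotheses and Lemma A.4(a) give $Q\le Cmd^p$ and $\sigma^2\le Cd^{-1-\delta}$. For even $p$, the latter uses the absence of harmonics of degree three. Both $(3p+1)(4p+4)(2p)$ and $(3p+1)(7p+9)$ are less than $40p^3$, so
$$h^{2p}\le d,\qquad\sigma^2d\,\kappa^{7p+9}\le1.\tag{5}$$

Split $\phi_t=a_t+\psi_t$, where $a_t(\theta)=\langle E_t,P_{\le2}\theta^{\otimes p}\rangle$. Define
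$$G_t=\Big\{\theta:\ \sum_{u\le t}\phi_u(\theta)^2\le\kappa,\quad\sum_{u\le t}a_u(\theta)^2\le m^2\Big\}.$$
These sets decrease with $t$, and $G_t$ is determined by $Y$ up to time $t$. Write $G=G_{Q-1}$, $F=\sum_t\phi_t^2$ and $F^\circ=\sum_ta_t^2$. Lemmas C.1 and C.2 give, for every path,
$$\pi(F)=\sum_t\|a_t\|_2^2+\sum_t\|\psi_t\|_2^2\le Cm.\tag{6}$$

**Lemma C.3 (Covering the Exceptional Spikes).** *There is a deterministic family $\mathcal C$ of subsets of the sphere, each of measure at most $\beta$, with $\log|\mathcal C|\le d\kappa^{4p+5}$. For every path $Y$, some $S(Y)\in\mathcal C$ satisfies $\pi(G^c\setminus S(Y))\le2e^{-7\kappa}$.*

*Proof. Tail bounds.* By (2) and (6), $\pi(F>\kappa-2)\le e^{-c'm^3}$. By (4),
$$\Big|\sqrt{F^\circ(\theta)}-\sqrt{F^\circ(\theta')}\Big|^2\le n\big\|P_{\le2}(\theta^{\otimes p}-\theta'^{\otimes p})\big\|^2.$$
For even $p$, the tensor $P_0\theta^{\otimes p}$ is constant on the sphere. By Lemma A.4(b), the right side equals
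$$\frac n\omega\|\theta\theta^\top-\theta'\theta'^\top\|^2\le\frac{2n}\omega\|\theta-\theta'\|^2\le(1-\epsilon)\,d\,\|\theta-\theta'\|^2.$$
For odd $p$, the map $\theta\mapsto P_1\theta^{\otimes p}$ is linear on the sphere and has constant squared norm $\lambda_1d$. Since $n\lambda_1\to0$, the same final bound holds.

By (6), the median of $\sqrt{F^\circ}$ is $O(\sqrt m)$. Fact A.2 now gives
$$\pi(F^\circ>m^2-2)\le\exp\Big(-\frac{(1-o(1))m^2}{2(1-\epsilon)}\Big)=o(\beta).\tag{7}$$

*Tameness of the low harmonics.* For odd $p$, write $a_t=\langle A_t,\theta\rangle$. Then $\sum_t\|A_t\|^2\le Cmd$ by (6), so $(A_t)$ is $Cmd$-tame.

For even $p$, write $a_t=\theta^\top A_t\theta$ with $A_t=\alpha_tI+B_t$, where $B_t$ is the traceless part of $\mathcal TE_t/\omega$. Since $\|a_t\|_2^2=\alpha_t^2+2\|B_t\|^2/(d(d+2))$, (6) gives
$$\sum_t\|A_t\|^2+\sum_t(\operatorname{tr}A_t)^2\le Cmd^2.$$
This covers every tameness condition with $b\le1$. For a matrix $U$, (4) and Lemma A.4(b) give $\sum_t\langle B_t,U\rangle^2\le(n/\omega)\|U\|^2\le d^2|U|^2$. Also $\sum_t\alpha_t^2(\operatorname{tr}U)^2\le Cmd^2|U|^2$. Hence $(A_t)$ is $Cmd^2$-tame.

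*Construction.* Lemma C.2 supplies approximations $\tilde F$ and $\tilde F^\circ$, taken from fixed finite sets, each with $L^2$ error at most $Cm\kappa^{-p-1}$. By Fact A.1, each error has $L^{7\kappa}$ norm at most $1/e$. It therefore exceeds $1$ in absolute value on a set of measure at most $e^{-7\kappa}$. Put
$$S(Y)=\{\tilde F>\kappa-1\}\cup\{\tilde F^\circ>m^2-1\},$$
taking the first valid approximations in a fixed order. Then $\pi(G^c\setminus S(Y))\le2e^{-7\kappa}$, and
$$\pi(S(Y))\le\pi(F>\kappa-2)+\pi(F^\circ>m^2-2)+2e^{-7\kappa}\le\beta.$$
Let $\mathcal C$ consist of all sets that arise in this way. By (5), $\log|\mathcal C|\le Chd\log d\le d\kappa^{4p+5}$. $\square$

### C.4 Proof of the Transfer Lemma

We compare four laws of $(\theta,Y)$. In each of them $\theta\sim\pi$, and $Y$ is a Brownian motion with the following drift on $[t,t+1]$.

| Law | Drift |
|---|---|
| $\mathbb P$ (the true law) | $\phi_t(\theta)$ |
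| $\mathbb P_2$ | $\phi_t(\theta)\mathbf 1_{G_t}(\theta)$ |
| $\mathbb P_1$ | $\chi_t(\theta):=\psi_t(\theta)\mathbf 1_{G_t}(\theta)$ |
| $\mathbb P_0$ | $0$ |

Under $\mathbb P_0$, the spike is independent of $Y$. The density process of $\mathbb P_1$ with respect to $\mathbb P_0$ is
$$L_s(\theta)=\exp\Big(\int_0^s\chi_{\lfloor u\rfloor}\,dY_u-\frac12\int_0^s\chi_{\lfloor u\rfloor}^2\,du\Big).$$
The definition of $G_t$ ensures $\sum_t\chi_t^2\le2\kappa+2m^2\le4\kappa$. Thus $\mathbb E_0L_Q^2\le e^{4\kappa}$, and every event $\mathcal E$ satisfies
$$\mathbb P_1(\mathcal E)\le e^{2\kappa}\,\mathbb P_0(\mathcal E)^{1/2}.\tag{8}$$
This bound is useless for events of probability $\beta$. For the sets in $\mathcal C$, the next lemma reduces the loss to a constant factor.

**Lemma C.4 (Transfer Lemma).** $\mathbb P_1(\theta\in S(Y))\le3\beta$.

*Proof.* **Step 1: a bound for one density.** If $\|\nu\|_2\le e^{7\kappa}$, then on every path
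$$\Big(\sum_t\pi(\psi_t\nu)^2\Big)^{1/2}\le C\sigma\kappa^{p/2}\big(\|\nu\|_1+e^{-2\kappa}\big).\tag{9}$$
This is a geometric inequality of the kind used by Dudeja & Hsu (2024). By (4), the left side is at most $\sqrt n\sup_z\pi(z\nu)$, where $z$ ranges over the polynomials of unit tensors in the range of $P_{\ge3}$. These satisfy $\sqrt n\|z\|_2\le\sigma$. Hölder's inequality, interpolation and Fact A.1 give
$$\sqrt n\,\pi(z\nu)\le\sigma\kappa^{p/2}\|\nu\|_1^{1-2/\kappa}\|\nu\|_2^{2/\kappa}.$$
Now (9) follows from $x^{1-2/\kappa}\le e^4(x+e^{-2\kappa})$.

**Step 2: regular paths.** Let $L^*=\sup_sL_s$. By the Doob and Markov inequalities, $\|L^*\|_2\le e^{6\kappa}$ except with $\mathbb P_0$-probability $4e^{-8\kappa}$.

For integers $0\le t<t'\le Q$, put
$$\Lambda(t,t')=Q^{-1}+\sum_{t\le u<t'}\|\psi_u\|_2^2.$$
Call $\theta$ *regular* for $Y$ if, on every such interval, the oscillation of $\log L_s(\theta)$ is at most $\kappa^{p+1}\Lambda(t,t')^{1/2}$. We claim that
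$$\mathbb P_0(\theta\text{ is not regular})\le e^{-30\kappa}.\tag{10}$$

Fix an interval, and let $V=\sum_{t\le u<t'}\chi_u(\theta)^2\le4\kappa$. Conditionally on $Y$, (2) gives $V\le\kappa^{p+1}\Lambda(t,t')$ except with probability $\exp(-c'\kappa^{1+1/p})$.

Next condition on $\theta$. For any $v>0$, the probability that $V\le v$ while $|\int_t^s\chi\,dY|$ exceeds $\kappa\sqrt v$ somewhere in the interval is at most $2e^{-\kappa^2/2}$. Take a union bound over dyadic $v\in[1/Q,8\kappa]$. Outside these events, the oscillation is at most
$$C\kappa(V+1/Q)^{1/2}+V/2\le C\kappa^{(p+3)/2}\Lambda(t,t')^{1/2}.$$
A union bound over the at most $Q^2$ intervals proves (10).

By Markov's inequality, the irregular spikes have $\pi$-measure at most $e^{-20\kappa}$, except with probability $e^{-10\kappa}$. Together with Cauchy–Schwarz, this yields a set $\mathcal R$ of paths with $\mathbb P_0(\mathcal R^c)\le5e^{-8\kappa}$ on which
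$$\|L^*\|_2\le e^{6\kappa},\qquad\pi(L^*\mathbf 1_{\rm irregular})\le e^{-4\kappa}.\tag{11}$$

**Step 3: quadratic variation.** Fix $S\in\mathcal C$. The process $Z_s=\pi(\mathbf 1_SL_s)$ is a continuous $\mathbb P_0$-martingale with $Z_0\le\beta$. Let $\tau$ be the first time it reaches $2\beta$, or $Q$ if it never does. We claim that on $\mathcal R$,
$$\langle Z\rangle_\tau=\int_0^\tau\pi\big(\mathbf 1_SL_s\chi_{\lfloor s\rfloor}\big)^2ds\le\sigma^2\kappa^{3p+3}\beta^2.\tag{12}$$
The density changes with $s$, so (9) does not apply directly. We use the dyadic chaining of Rademacher and Menshov.

Fix $\alpha\in(0,1)$. For integers $t\ge0$ with $t+\alpha\le\tau$, set $\nu_t=\mathbf 1_S\mathbf 1_{G_t}L_{t+\alpha}$. For two such integers $t<t'$,
$$\nu_{t'}-\nu_t=\mathbf 1_{S\cap G_t}(L_{t'+\alpha}-L_{t+\alpha})-\mathbf 1_{S\cap(G_t\setminus G_{t'})}L_\tau.$$
The last factor is $L_\tau$ because $L_s(\theta)$ is constant after time $t'$ when $\theta\notin G_{t'}$.

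Use regularity, (11), the bound $Z_s\le2\beta$, and $|e^x-e^y|\le|x-y|(e^x+e^y)$. They give
$$\|\nu_{t'}-\nu_t\|_1\le4\beta\kappa^{p+1}\Lambda(t,t'+1)^{1/2}+e^{-4\kappa}+\pi\big(\mathbf 1_{S\cap(G_t\setminus G_{t'})}L_\tau\big).$$
Consider any collection of intervals $[t,t']$ with disjoint interiors. The values $\Lambda(t,t'+1)$ sum to at most $Cm$ by (6), and the last terms sum to at most $Z_\tau\le2\beta$. Since $Qe^{-4\kappa}\le\beta^2$,
$$\sum_{[t,t']}\big(\|\nu_{t'}-\nu_t\|_1+e^{-2\kappa}\big)^2\le Cm\kappa^{2p+2}\beta^2.\tag{13}$$

Write $t_j=2^j\lfloor t/2^j\rfloor$, so that
$$\nu_t=\nu_0+\sum_{0\le j<\log_2Q}(\nu_{t_j}-\nu_{t_{j+1}}).$$
For fixed $j$, the difference is constant on each dyadic block of length $2^j$. Its nonzero values are increments over intervals with disjoint interiors. By (11), we may apply (9) on each block and then sum over blocks using (13). The term $\nu_0$ is covered directly by (9). The triangle inequality over $j$ gives
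$$\sum_{t:\,t+\alpha\le\tau}\pi(\psi_t\nu_t)^2\le C(\log d)^2\,m\,\sigma^2\kappa^{3p+2}\beta^2\le\sigma^2\kappa^{3p+3}\beta^2.$$
Integrating over $\alpha$ proves (12).

**Step 4: union bound.** The exponential martingale inequality, (12) and (5) give
$$\mathbb P_0\big(\mathcal R\cap\{Z\text{ reaches }2\beta\}\big)\le\exp\Big(-\frac1{2\sigma^2\kappa^{3p+3}}\Big)\le\exp\big(-d\kappa^{4p+6}/2\big).$$
Let $\mathcal R'$ be the set of paths on which $\pi(\mathbf 1_SL_Q)\le2\beta$ for every $S\in\mathcal C$. Since $\log|\mathcal C|\le d\kappa^{4p+5}$, we have $\mathbb P_0(\mathcal R'^c)\le6e^{-8\kappa}$. By (8), $\mathbb P_1(\mathcal R'^c)\le\beta$. Finally,
$$\mathbb P_1\big(\theta\in S(Y),\ \mathcal R'\big)=\mathbb E_0\big[\mathbf 1_{\mathcal R'}\,\pi(\mathbf 1_{S(Y)}L_Q)\big]\le2\beta.\qquad\square$$

### C.5 Proof of the Main Theorems

*Proof of Theorems 4.1(ii) and 4.3(ii).* Let
$$\mathcal O=\{|\langle\hat\theta,\theta\rangle|>d^{-1/4}\},\qquad\mathcal E=\mathcal O\cup\{\theta\notin G\}.$$
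Under $\mathbb P_0$, independence and Fact A.2 give $\mathbb P_0(\mathcal O)\le2e^{-\sqrt d/3}$. Also $\kappa=o(\sqrt d)$ by (5). Lemmas C.3 and C.4, together with (8), yield
$$\mathbb P_1(\mathcal E)\le3\beta+e^{2\kappa}(2e^{-7\kappa})^{1/2}+e^{2\kappa}\big(2e^{-\sqrt d/3}\big)^{1/2}\le4\beta.$$

We now restore the low harmonics. Under $\mathbb P_2$, Girsanov's formula reads
$$\log\frac{d\mathbb P_2}{d\mathbb P_1}=M_Q+\tfrac12\langle M\rangle_Q,$$
where $M$ is a centered martingale with $\langle M\rangle_Q=\sum_ta_t^2\mathbf 1_{G_t}\le m^2$. By Chebyshev's inequality, the log density exceeds $m^2/2+m^{3/2}$ with probability at most $1/m$. Therefore
$$\mathbb P_2(\mathcal E)\le\frac1m+4\beta\,e^{m^2/2+m^{3/2}}=\frac1m+4e^{m^{3/2}-\epsilon m^2/2}\longrightarrow0.$$

The densities of $\mathbb P$ and $\mathbb P_2$ with respect to $\mathbb P_0$ agree on $\{\theta\in G\}$, which contains $\mathcal E^c$. Hence $\mathbb P(\mathcal O)\le\mathbb P(\mathcal E)=\mathbb P_2(\mathcal E)\to0$. $\square$

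*Proof of the lower bound in Proposition 4.2.* Now $Q=o(d^p)$. Lemmas C.1 and C.2, which do not involve $n$, give $\pi(F)=o(1)$ uniformly over paths. So $\mathcal E'=\mathcal O\cup\{F(\theta)>1\}$ has $\mathbb P_0$-probability $o(1)$.

Let $\mathbb P'$ be the law with drift $\phi_t\mathbf 1\{\sum_{u\le t}\phi_u^2\le1\}$. Its density with respect to $\mathbb P_0$ has second moment at most $e$, and agrees with that of $\mathbb P$ outside $\mathcal E'$. Thus
$$\mathbb P(\mathcal E')=\mathbb P'(\mathcal E')\le\big(e\,\mathbb P_0(\mathcal E')\big)^{1/2}\to0.\qquad\square$$
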